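# Minimal Rank in the Commutator Equation for Perturbed Normal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $A\in\mathbb C^{n\times n}$ is a rank-$r$ correction of a Hermitian matrix, or an invertible rank-$r$ correction of a unitary matrix, then $A^HA-AA^H=CA-AC$ for some $C$ of rank at most $2r$. In this paper we determine the generic least rank of $C$ when the line or the circle is replaced by any other nondegenerate conic. Let $A=N+UV^H$, with $N$ normal, $U,V\in\mathbb C^{n\times r}$ and $n\ge 7r^2-2r$. For almost all $U,V$ and almost all eigenvalues of $N$ on such a conic, the least rank is exactly $n-\lfloor (n-r^2)/(2r)\rfloor$. The same formula holds on every irreducible algebraic curve with a simple focus. For these conics and $r=1$ the least rank is within $2$ of $n/2$ whenever $A$ and $N$ have no common eigenvalue.

**Keywords** Almost normal matrix, rank structured matrix, block Krylov matrix, minimal rank completion

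## 1 Introduction

Low rank corrections of normal matrices arise in many structured eigenvalue problems. They are usually not normal, but their commutator $A^HA-AA^H$ has low rank. Bevilacqua and Del Corso [3] introduced the *almost normal* matrices, for which the commutator has the special form
$$A^HA-AA^H=CA-AC\tag{1}$$
with $C$ of low rank.

Bevilacqua, Del Corso and Gemignani [4] showed that, under suitable rank conditions and in the absence of breakdown, the block Lanczos method reduces such a matrix to block tridiagonal form with blocks of size at most $2\operatorname{rank}C$. Rank-one corrections of Hermitian matrices, and invertible rank-one corrections of unitary matrices, satisfy (1) with $\operatorname{rank}C\le2$. By a separate argument they obtained blocks of size at most $6$ for $A=N+\mathbf u\mathbf v^H$, where $N$ is normal with eigenvalues on a conic; see [7] for earlier results on band reduction. On the evidence of the number of starting vectors needed, they suggested that in this case there is in general no $C$ of rank two. This leaves open whether a somewhat larger rank would bring conics within the scope of (1).

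Two earlier results are close to this question. Liesen [10] studied the least degree of a rational function $\varphi$ such that $N^H=\varphi(N)$, and found that spectra on lines and circles are exceptional. Glebsky and Rivera [5, Theorem 8] constructed, for each $A$ with simple spectrum, a matrix $X$ such that $AX-XA$ has rank two, while $\operatorname{rank}(X-B)\ge\lfloor n/2\rfloor$ for all $B$ commuting with $A$. Their $X$ is built for the purpose, whereas in (1) it must be $A^H$. Degenerate examples with $X=A^H$ are easy to find. The nilpotent Jordan block is unitary plus rank one and requires $\operatorname{rank}C\ge n-1$, but an arbitrarily small change in the correction makes rank two sufficient again.

In this contribution we first consider rank-one corrections which move every eigenvalue. On a nondegenerate conic other than a circle the least rank of $C$ is then within $2$ of $n/2$, which proves the suggestion of [4] for $n\ge9$. Our main result concerns corrections of any rank $r$. For $n\ge7r^2-2r$, almost all eigenvalues on such a conic and almost all corrections, the least rank is
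$$\kappa_0=n-\left\lfloor\frac{n-r^2}{2r}\right\rfloor .\tag{2}$$
This is about $n/2,\ 3n/4,\ 5n/6$ for $r=1,2,3$, although the commutator has rank at most $4r$. The formula extends to irreducible algebraic curves with a simple focus. Finally, for arbitrary distinct eigenvalues on the conic and almost all corrections we obtain the lower bound $\kappa_0-r$. Since $2\kappa_0>n$, the block size $2\operatorname{rank}C$ gives no reduction at all for the generic matrices above.

In an eigenvector basis of $A$ the problem is to minimize the rank of a matrix with free diagonal. Generic completion problems are customarily treated by dimension counts and tangent spaces [2]. Our matrices are not generic, and the count which predicts (2) gives the wrong answer for circles. We justify it by magnifying the complexified curve near a focus, where $\bar z$ becomes a square root of $z$. A Cayley transform then turns the problem into one about block Krylov matrices.

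## 2 The commutator equation

In this section we reformulate (1) and settle the case $r=1$ up to an additive constant.

**Definition 1.** For $A,M\in\mathbb C^{n\times n}$ let
$$\kappa(A,M)=\min\{\operatorname{rank}(M-B):AB=BA\},\qquad \kappa(A)=\kappa(A,A^H).$$

Equation (1) says that $A^H-C$ commutes with $A$. Hence $\kappa(A)$ is the least rank of a solution $C$. It is invariant under unitary similarity, so we always take $N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

By a *noncircular conic* we mean a parabola, a hyperbola, or an ellipse which is not a circle. Its equation is $p(z,\bar z)=0$, where $p(z,w)$ is an irreducible quadratic and $p(z,\bar z)$ is real. The coefficient $a_{0,2}$ of $w^2$ is nonzero, since otherwise the curve would be a circle. Therefore
$$p(z,w)=a_{0,2}\big((w-\ell(z))^2-h(z)\big),\qquad \deg\ell\le1,\quad \deg h\le2.\tag{3}$$
By irreducibility $h$ is not a square, so it has degree one or two and simple roots. These roots are the foci.

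Let $d(N)$ be the least degree $\max(\deg f,\deg g)$ of a nonzero pair of polynomials such that
$$g(\lambda_i)=\bar\lambda_if(\lambda_i),\qquad 1\le i\le n.\tag{4}$$
The next lemma adapts the classical relation between ranks of Loewner matrices and degrees of rational interpolants [1].

**Lemma 1.** *If $A=N+\mathbf u\mathbf v^H$ and $N$ have no common eigenvalue, then $d(N)-1\le\kappa(A)\le n-d(N)+1$.*

*Proof.* The hypothesis forces the $\lambda_i$ to be distinct and the $v_i$ to be nonzero. Let $q,\tilde q$ be the characteristic polynomials of $N,A$, and set $x_i=1/(\bar v_iq'(\lambda_i))$. Then $\mathbf v^HN^j\mathbf x=0$ for $j\le n-2$, so $f(A)\mathbf x=f(N)\mathbf x$ whenever $\deg f<n$. These vectors fill $\mathbb C^n$. Thus $\mathbf x$ is cyclic for $A$, and the matrices commuting with $A$ are the polynomials $\varphi(A)$.

A submodule of $\mathbb C[z]^2$ of finite codimension $m$ has a reduced basis $b_1,b_2$. This means that the degrees $d_1\le d_2$ of the basis add up to $m$, and $\deg(f_1b_1+f_2b_2)=\max_i(\deg f_i+d_i)$ [8]. The module $\mathcal M$ of solutions of (4) has codimension $n$, so its degrees are $d(N)$ and $n-d(N)$. The submodule $\mathcal M_\varphi$ defined by the further condition $g\equiv\varphi f\pmod{\tilde q}$ has codimension $2n$, because $q$ and $\tilde q$ are coprime. Let $d_1\le n\le d_2$ be its degrees.

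Given $f$ with $\deg f<n$, take the unique $g$ with $\deg g<n$ and $(f,g)\in\mathcal M$. Then
$$(N^H-\varphi(A))f(N)\mathbf x=(g-\varphi f)(A)\mathbf x .$$
Hence the kernel of $N^H-\varphi(A)$ is isomorphic to the space of elements of $\mathcal M_\varphi$ of degree less than $n$, which has dimension $n-d_1$. It follows that $\operatorname{rank}(N^H-\varphi(A))=d_1\ge d(N)$.

Since $\mathcal M$ contains a pair $(1,g)$, the first components of its two basis elements are coprime. Some constant combination $(f,g)$ of these elements therefore has $f$ coprime to $\tilde q$. The choice $\varphi\equiv g/f\pmod{\tilde q}$ gives $d_1\le n-d(N)$. The lemma follows because $A^H-N^H$ has rank one. ∎

**Theorem 2.** *Let $A=N+\mathbf u\mathbf v^H$ and $N$ have no common eigenvalue.*

1. *If the eigenvalues of $N$ lie on a noncircular conic, then $|\kappa(A)-n/2|\le2$.*
2. *For any spectrum, if $\kappa(A)<n/5$ then all but at most $\kappa(A)+1$ eigenvalues of $N$ lie on one line or circle.*

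*Proof.* Let $(f,g)$ solve (4) with degree $d=d(N)$. In the first case the polynomial $(g-\ell f)^2-hf^2$ is nonzero, has degree at most $2d+2$, and vanishes at every $\lambda_i$. So $d\ge n/2-1$, and Lemma 1 applies.

In the second case Lemma 1 gives $n>5d-5$. We have $f\neq0$ since $d<n$. If $f$ and $g$ have greatest common divisor of degree $a$, then $g/f$ has degree $d-a$ and equals $\bar z$ at no fewer than $n-a$ eigenvalues. By the theorem of Khavinson and Neumann [9], a rational function of degree $m\ge2$ equals $\bar z$ at no more than $5m-5$ points. Hence $d-a\le1$, and the solutions of $g/f=\bar z$ lie on a line or a circle. Finally, $a\le d\le\kappa(A)+1$. ∎

## 3 Rank reduction by diagonal shifts

In this section we study how far the rank of a matrix can be lowered by changing its diagonal. We fix $r\ge1$ and put
$$\delta(c)=2rc-r^2 .$$

"Generic" means outside a proper algebraic subset. We use the following standard facts [6].

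- Polynomial images of constructible sets are constructible. A dense constructible subset of an irreducible variety contains a nonempty Zariski open set.
- For a regular map on an irreducible variety $\mathcal W$, each component of a fibre has dimension at least $\dim\mathcal W$ minus the dimension of the image. Equality holds over generic points of the image.
- For a closed subset of $\mathcal V\times(\mathbb P^1)^n$, the points of $\mathcal V$ whose fibre has dimension at least $m\ge0$ form a closed set (semicontinuity).
- Each component of the set where an $a\times b$ polynomial matrix has rank at most $s\le\min(a,b)$ has codimension at most $(a-s)(b-s)$. Equality holds in the space of all matrices.

We also use the fact that at most $n$ distinct monomials, evaluated at $n$ generic points, give linearly independent vectors.

A pair $(E,R)$ is *controllable* if $[R,ER,E^2R,\dots]$ has full row rank or, equivalently, if no left eigenvector of $E$ annihilates $R$. In this case the eigenvalues of $E+R\Phi$ can be assigned arbitrarily by the choice of $\Phi$ [8].

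**Definition 2.** Let $X\in\mathbb C^{n\times n}$ and $c\ge1$. We denote by $Z_c(X)$ the set of $\beta\in(\mathbb P^1)^n$, $\beta_j=a_j/b_j$, such that
$$\dim\ker\big(\operatorname{diag}(\mathbf b)X-\operatorname{diag}(\mathbf a)\big)\ge c,$$
and by $Z_c^\infty(X)$ its subset where some $\beta_j=\infty$. We say that $X$ has

- *Property 1* if $\dim Z_c(X)\le n-\delta(c)$ for all $c$;
- *Property 2* if $\dim Z_c^\infty(X)\le n-\delta(c)-1$ for all $c$.

A negative bound means that the set is empty.

Infinite shifts are admitted so that semicontinuity applies. It shows that both properties are Zariski open in $X$. Both are preserved by $X\mapsto\alpha X+\gamma I$, $\alpha\ne0$. If $m$ is a Möbius transformation defined at $X$, then $Z_c(m(X))$ is obtained by applying $m$ to each coordinate of $Z_c(X)$, so $m$ preserves Property 1.

### 3.1 Case of a low rank commutator

We first show that the shifts predicted by the dimension count always exist, possibly at infinity.

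**Lemma 3.** *Let $r\le c\le n-r$ and $\delta(c)\le n$. If $D$ is diagonal with distinct entries and $\operatorname{rank}(DX-XD)\le2r$, then $Z_c(X)$ is nonempty and has dimension at least $n-\delta(c)$.*

*Proof.* Let $\mathcal V$ be the variety of all such pairs $(D,X)$. It is parametrized by $D$, the diagonal of $X$, and matrices $G,H\in\mathbb C^{n\times2r}$ with $DX-XD=GH^T$. The only constraint on $G,H$ is that $GH^T$ has zero diagonal, which defines a product of $n$ irreducible quadrics. Replacing $(G,H)$ by $(GS,HS^{-T})$ does not change $X$. Thus $\mathcal V$ is irreducible and
$$\dim\mathcal V\le e:=n+4rn-4r^2 .$$

We now construct a special pair. Write $c=l_1+\dots+l_r$ with $l_a\ge1$. Take a generic diagonal $D_0$ and generic vectors $\mathbf x_a,\mathbf y_a$, and set
$$K=\operatorname{span}\{D_0^i\mathbf x_a:0\le i<l_a,\ 1\le a\le r\},\qquad K'=\operatorname{span}\{D_0^i\mathbf y_a:0\le i<l_a,\ 1\le a\le r\}.$$
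By the independence of monomials, $K$ and $K'$ have dimension $c$, while $K+D_0K$ and $K'+D_0K'$ have dimension $c+r$. For the same reason, the entrywise products of vectors of $K$ with vectors of $K'$ span a space of dimension
$$\sum_{a,b}(l_a+l_b-1)=\delta(c).\tag{5}$$

Put $\rho=n-c$, and choose $R_0\in\mathbb C^{\rho\times n}$ with kernel $K$. Since $R_0D_0$ has rank $r$ on $K$, we can write $R_0D_0=E_1R_0+B_1W$, where $B_1$ has $r$ columns. The pair $(E_1,B_1)$ is controllable. Otherwise some $\mathbf w^TR_0$ would be a left eigenvector of $D_0$, that is, a multiple of a coordinate vector, and it would annihilate the generic vector $\mathbf x_1$.

By eigenvalue assignment and a change of basis in $\mathbb C^\rho$ we may thus assume that $\operatorname{rank}(R_0D_0-E_0R_0)\le r$, where $E_0=\operatorname{diag}(1,\dots,\rho)$. In the same way we find $L_0\in\mathbb C^{n\times\rho}$ with $\ker L_0^T=K'$ and $\operatorname{rank}(D_0L_0-L_0E_0)\le r$. Set $X_0=L_0R_0$.

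Consider all quadruples $(D,L,E,R)$ of the same sizes satisfying
$$\operatorname{rank}(DL-LE)\le r,\qquad \operatorname{rank}(RD-ER)\le r.$$
We impose the open conditions that $D$ has distinct entries, that $L$ and $R$ have rank $\rho$, and that $RD\ker R$ and $L^TD\ker L^T$ have dimension at least $r$. A component through $(D_0,L_0,E_0,R_0)$ has dimension at least
$$n+2n\rho+\rho^2-2(n-r)(\rho-r)=e-\delta(c)+\rho^2+r^2.$$
The map $(D,L,E,R)\mapsto(D,LR)$ takes it into $\mathcal V$, because
$$DLR-LRD=(DL-LE)R-L(RD-ER).$$

The fibres of this map have dimension at most $\rho^2+r^2$. Indeed, $LR$ determines $(L,R)$ up to an invertible matrix of order $\rho$. Given $D,L,R$, the range of $RD-ER$ must equal $RD\ker R$. The difference of two admissible matrices $E$ therefore has its columns in a fixed space of dimension $r$, and likewise its rows. So the closure $\mathcal W$ in $\mathcal V$ of the image is irreducible and has dimension at least $e-\delta(c)$. It contains $(D_0,X_0)$, and $\operatorname{rank}X\le\rho$ on it.

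Let $\pi$ replace the diagonal of $X$ by zero, so that $\pi(\mathcal V)$ is irreducible of dimension at most $e-n$. A tangent vector at $(D_0,X_0)$ to the fibre of $\pi|_{\mathcal W}$ is a diagonal matrix $B$ with $\mathbf y^TB\mathbf x=0$ for all $\mathbf x\in K$, $\mathbf y\in K'$. By (5) this fibre has local dimension at most $n-\delta(c)$. Hence $\pi(\mathcal W)$ has dimension at least $e-n$ and is dense in $\pi(\mathcal V)$. All nonempty fibres of $\pi|_{\mathcal W}$ have dimension at least $n-\delta(c)$. This proves the lemma for generic pairs in $\mathcal V$, and semicontinuity extends it to all pairs. ∎

### 3.2 Case of a square root

We next find matrices with Property 1 whose square is diagonal plus rank $r$. For $E\in\mathbb C^{n\times n}$, let $\mathcal K(E,R)$ consist of the first $n$ columns of $[R,ER,E^2R,\dots]$. The following count uses Popov's parametrization of controllable pairs [11].

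**Lemma 4.** *The controllable pairs $(E,R)\in\mathbb C^{n\times n}\times\mathbb C^{n\times2r}$ with $\dim\ker\mathcal K(E,R)\ge c$ form a set of codimension at least $\delta(c)$.*

*Proof.* Let $\mathbf x_1,\mathbf x_2,\dots$ be the columns of $[R,ER,\dots]$, so that $\mathbf x_{i+2r}=E\mathbf x_i$. Let $J$ be the set of the $n$ indices $i$ for which $\mathbf x_i$ is independent of its predecessors. If $i\notin J$ then $i+2r\notin J$. So in each residue class $a$ modulo $2r$ the set $J$ is an initial segment, followed by a first missing index $m_a$.

For each of the finitely many possible $J$, the pair is determined by the basis $(\mathbf x_i)_{i\in J}$ and by the coefficients of each $\mathbf x_{m_a}$ on the basis vectors preceding it. The codimension of these pairs is therefore at least
$$\sum_a\#\{i\in J:i>m_a\}.$$

Let $c'\ge c$ be the nullity of $\mathcal K(E,R)$. Then $c'$ elements of $J$ exceed $n$. Suppose that exactly $s$ classes have $m_a\le n$, and that such a class misses $c_a$ indices up to $n$, so that $\sum c_a=c'$. The interval $(m_a,n]$ contains at least $c_a-1$ indices from each of the other $2r-s$ classes, and these all lie in $J$. The sum above is thus at least
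$$sc'+(2r-s)(c'-s)=2rc'-s(2r-s)\ge\delta(c).\qquad∎$$

**Lemma 5.** *For generic $D=\operatorname{diag}(d_1,\dots,d_n)$ and $G,H\in\mathbb C^{n\times r}$, the matrix $Y=\mathcal K(D,G)\,\mathcal K(-D,H)^{-1}$ has Property 1 and satisfies $\operatorname{rank}(DY+YD)\le r$.*

*Proof.* The inverse exists by the independence of monomials. In
$$(DY+YD)\mathcal K(-D,H)=D\mathcal K(D,G)+YD\mathcal K(-D,H)$$
all columns but the last $r$ vanish, which gives the rank bound.

Let $\mathcal R_n\subset\mathbb C[t]^r$ be spanned by the first $n$ terms of $\mathbf e_1,\dots,\mathbf e_r,t\mathbf e_1,\dots,t\mathbf e_r,t^2\mathbf e_1,\dots$. Let $\mathbf g_j^T,\mathbf h_j^T$ be the rows of $G,H$. Then $\beta\in Z_c(Y)$ if and only if the system
$$b_j\,\mathbf g_j^T\mathbf f(d_j)=a_j\,\mathbf h_j^T\mathbf f(-d_j),\qquad 1\le j\le n,\tag{6}$$
has at least $c$ independent solutions $\mathbf f\in\mathcal R_n$. We bound the dimension of this set of $\beta$ by induction on $n$. For $n=0$ it is empty. We may assume that the $d_j$ are nonzero with distinct squares and that all $\mathbf g_j\neq\mathbf 0$.

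Suppose first that $\beta$ has no coordinate equal to $0$ or $\infty$, and put $H'=\operatorname{diag}(\beta)H$. The matrix of (6) is
$$\mathcal K(D,G)-\mathcal K(-D,H')=\mathcal K(D^2,R),\qquad R=[G-H',\ D(G+H')].$$
Since $R$ has no zero row, $(D^2,R)$ is controllable. The map $(S,D,R)\mapsto(SD^2S^{-1},SR)$ preserves the nullity and has fibres of dimension $n$. So, by Lemma 4, the pairs $(D,R)$ with nullity at least $c$ have codimension at least $\delta(c)$.

For fixed $\beta$ and $D$, the map $(G,H)\mapsto R$ is a linear isomorphism. Hence the quadruples $(D,G,H,\beta)$ with nullity at least $c$ also have codimension at least $\delta(c)$. For generic $(D,G,H)$ the corresponding $\beta$ form a set of dimension at most $n-\delta(c)$.

Suppose next that $\beta_j=0$, so that $\mathbf g_j^T\mathbf f(d_j)=0$. Let $t^l\mathbf e_a$ be the last generator of $\mathcal R_n$. Generically the $a$-th entry of $\mathbf g_j$ is nonzero. Replacing the $a$-th component of $\mathbf f$ by $\mathbf g_j^T\mathbf f(t)/(t-d_j)$ then gives a bijection $\mathbf f\mapsto\tilde{\mathbf f}$ from the solutions of this one equation onto $\mathcal R_{n-1}$. Its inverse has the form $\mathbf f=Q(t)\tilde{\mathbf f}$, where $Q(t)$ depends only on $d_j,\mathbf g_j$ and is invertible for $t\ne d_j$.

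The remaining equations form a system (6) of size $n-1$, with data $d_i$, $Q(d_i)^T\mathbf g_i$, $Q(-d_i)^T\mathbf h_i$. These data are again generic. By induction, this part of $Z_c(Y)$ has dimension at most $n-1-\delta(c)$. The case $\beta_j=\infty$ is the same, with $-d_j,\mathbf h_j$ in place of $d_j,\mathbf g_j$. ∎

**Lemma 6.** *Let $t_1,\dots,t_n$ be nonzero with distinct squares. For generic diagonal $D$ there is a matrix $X$ with eigenvalues $t_1,\dots,t_n$ which has Property 1 and satisfies $\operatorname{rank}(X^2-D^2)\le r$. After an arbitrarily small change of the $t_i$, the matrix $X$ can be chosen to have Property 2 as well.*

*Proof.* Fix a generic $D$. In particular, the $d_j^2$ are nonzero, distinct, and different from the $t_i^2$. The set
$$\mathcal Y=\{Y:\operatorname{rank}(DY+YD)\le r\}$$
is linearly isomorphic to the set of matrices of rank at most $r$, so it is irreducible. By Lemma 5, its subset $\mathcal G$ of matrices with Property 1 is nonempty and Zariski open, hence dense in the Euclidean topology. Both sets are invariant under $Y\mapsto\Theta Y$ for invertible diagonal $\Theta$, since this operation only rescales the coordinates of $Z_c(Y)$.

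For $Y\in\mathcal Y$ with $I-Y$ invertible, define
$$W=(I-Y)^{-1},\qquad X=X(Y)=W(I+Y)D=(2W-I)D.$$
Direct computation gives
$$X^2-D^2=2W(DY+YD)WD,$$
so $\operatorname{rank}(X^2-D^2)\le r$. Moreover, $X+D=2WD$ is invertible and $Y(X+D)=X-D$. Hence
$$\big(\operatorname{diag}(\mathbf b)Y-\operatorname{diag}(\mathbf a)\big)(X+D)=\operatorname{diag}(\mathbf b-\mathbf a)X-\operatorname{diag}(\mathbf a+\mathbf b)D.$$
Thus $Z_c(X)$ is the image of $Z_c(Y)$ under
$$\beta_j\mapsto d_j\frac{1+\beta_j}{1-\beta_j},\tag{7}$$
and $X$ has Property 1 whenever $Y\in\mathcal G$.

To prescribe the eigenvalues, let $Y_1$ be the matrix which maps $(f(-d_j))_j$ to $(f(d_j))_j$ for all scalar polynomials $f$ of degree less than $n$. The first computation in Lemma 5, with one column, shows that $Y_1\in\mathcal Y$. Set
$$q(s)=\prod_i(s+t_i),\qquad \Theta_t=\operatorname{diag}\big(q(-d_j)/q(d_j)\big),\qquad Y_t=\Theta_tY_1.$$

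The matrix $I-Y_t$ is invertible. Indeed, if $Y_t$ fixes $(f(-d_j))_j$, then $q(-s)f(s)-q(s)f(-s)$ has the $2n$ roots $\pm d_j$ and so vanishes identically. As $q(s)$ and $q(-s)$ are coprime, this forces $f=0$.

The equation $X(Y_t)\mathbf x=t_i\mathbf x$ is equivalent to $Y_t(t_iI+D)\mathbf x=(t_iI-D)\mathbf x$. It is solved by $x_j=f(-d_j)/(t_i+d_j)$, where $f(s)=q(s)/(s+t_i)$. So $X(Y_t)$ has eigenvalues $t_1,\dots,t_n$.

Let $\chi(Y)\in\mathbb C^n$ list the coefficients of the characteristic polynomial of $X(Y)$. Since the $t_i$ are distinct, the map $t\mapsto\chi(\Theta_tY_1)$ has invertible differential. By the chain rule, so does $\Theta\mapsto\chi(\Theta Y_1)$ at $\Theta_t$. Take $Y\in\mathcal G$ close to $Y_1$. The implicit function theorem gives $\Theta$ close to $\Theta_t$ with $\chi(\Theta Y)=\chi(Y_t)$, and $X(\Theta Y)$ is the required matrix.

Finally, on each of the finitely many components of the sets $Z_c(\Theta Y)$, a coordinate $\beta_j$ is either nonconstant or has a single value. After a small generic change of $\Theta$, no component lies in a hyperplane $\beta_j=1$. By (7), $X(\Theta Y)$ then has Property 2. ∎

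## 4 Eigenvalues on a curve with a focus

In this section we assume $n\ge7r^2-2r$ and put $c_0=\lfloor(n+r^2)/(2r)\rfloor$. This is the largest $c$ with $\delta(c)\le n$. We have $4r-1\le c_0\le n-r$, and the number in (2) is $\kappa_0=n-c_0+r$. The next lemma accounts for the term $VU^H$ in $A^H=N^H+VU^H$.

**Lemma 7.** *Let $X$ have Property 1. For generic $P,Q\in\mathbb C^{n\times r}$, every diagonal $B$ satisfies $\operatorname{rank}(X+PQ^T-B)\ge\kappa_0$.*

*Proof.* Put $m=c_0-r+1$. Then $m\ge3r$ and $2rm+r^2=\delta(c_0+1)>n$. Consider the triples $(B,P,Q)$ for which $X-B+PQ^T$ has nullity at least $m$. The nullity $c$ of $X-B$ is then at least $m-r>r$. Let $r-a$ be the rank of $P$ modulo the range of $X-B$, and let $r-b$ be the rank of $Q^T$ on $\ker(X-B)$.

If $(X-B+PQ^T)\mathbf x=\mathbf 0$, then $PQ^T\mathbf x$ lies in the range of $X-B$, so $Q^T\mathbf x$ lies in a space of dimension $a$. The solutions with $Q^T\mathbf x=\mathbf 0$ form a space of dimension $c-r+b$. Therefore $c-r\ge m-a-b$.

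For fixed $c,a,b$, Property 1 shows that the triples have codimension at least
$$\begin{aligned}\delta(c)+a(c-r+a)+b(c-r+b)&=r^2+(2r+a+b)(c-r)+a^2+b^2\\&\ge r^2+2rm+(a+b)(m-2r)-2ab .\end{aligned}$$
Since $a,b\le r\le m-2r$, this is at least $r^2+2rm>n$. As $B$ has only $n$ parameters, the projection of these triples on the space of pairs $(P,Q)$ is not dense. ∎

**Definition 3.** Let $p(z,w)$ be an irreducible complex polynomial such that $\Gamma=\{z:p(z,\bar z)=0\}$ is infinite. A point $z_0$ is a *simple focus* of the curve $\Gamma$ if, at some $(z_0,w_0)\in\mathbb C^2$,
$$p=p_w=0,\qquad p_z\ne0,\qquad p_{ww}\ne0.$$

By (3), every noncircular conic has a simple focus: take a root $z_0$ of $h$ and $w_0=\ell(z_0)$. Lines and circles have none. For them $N^H=m(N)$ with $m$ a Möbius transformation. Such transformations preserve the rank of differences, so $C=A^H-m(A)$ solves (1) with rank at most $2r$ whenever $m(A)$ is defined.

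We can now prove the main result. "Almost all" refers to arc length on $\Gamma$ and to Lebesgue measure on matrices.

**Theorem 8.** *Let $\Gamma$ be an irreducible algebraic curve with a simple focus, and let $n\ge7r^2-2r$. For almost all $\lambda_1,\dots,\lambda_n\in\Gamma$ and $U,V\in\mathbb C^{n\times r}$,*
$$\kappa(N+UV^H)=n-\left\lfloor\frac{n-r^2}{2r}\right\rfloor.$$

*Proof.* We first treat conjugate quantities as independent variables. Let $\mathcal C\subset\mathbb C^2$ be the zero set of $p$. On the irreducible variety $\mathcal P=\mathcal C^n\times(\mathbb C^{n\times r})^4$ consider the function
$$\kappa(A,M+PQ^T),\qquad A=\operatorname{diag}(z_i)+UV^T,\quad M=\operatorname{diag}(w_i).$$
Its level sets are constructible. We show that it equals $\kappa_0$ on a Zariski dense set.

Take $X$ and $D$ from Lemma 6 with both properties. Write $X=S_0^{-1}TS_0$ with $T=\operatorname{diag}(t_i)$. Then
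$$S_0D^2S_0^{-1}=T^2+U_0V_0^T$$
for some $U_0,V_0\in\mathbb C^{n\times r}$. Near the focus, $\mathcal C$ has a parametrization
$$z=z_0+\sigma s^2+O(s^3),\qquad w=w_0+s,\qquad \sigma\ne0.$$
Choose the points with $s=\varepsilon t_i$, and set $U=\sigma\varepsilon^2U_0$, $V=V_0$. This gives
$$\frac{A-z_0I}{\sigma\varepsilon^2}=S_0D^2S_0^{-1}+O(\varepsilon),\qquad \frac{M-w_0I}{\varepsilon}=T.$$

For small $\varepsilon\ne0$, the matrix $A$ has distinct eigenvalues and an eigenvector matrix $S$ close to $S_0$. By openness and affine invariance, $S^{-1}MS$ has Properties 1 and 2. Fix such an $\varepsilon$. With $S$ chosen continuously, the same conclusions hold on a Euclidean neighbourhood $\Omega$ of the chosen point in $\mathcal C^n\times(\mathbb C^{n\times r})^2$.

On $\Omega$, the commutator $AM-MA=UV^TM-MUV^T$ has rank at most $2r$. By Lemma 3, $Z_{c_0}(S^{-1}MS)$ has dimension at least $n-\delta(c_0)\ge0$. By Property 2 it contains a point with finite coordinates. Hence $\kappa(A,M)\le n-c_0$, and so $\kappa(A,M+PQ^T)\le\kappa_0$ for all $P,Q$. The matrices commuting with $A$ are the $SBS^{-1}$ with $B$ diagonal, so Lemma 7 gives the opposite inequality for generic $P,Q$.

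Since $\Omega$ is Zariski dense, so is the level set of $\kappa_0$. There is therefore a polynomial $\psi$, not identically zero on $\mathcal P$, such that the function equals $\kappa_0$ wherever $\psi\ne0$.

Now substitute $(\lambda_i,\bar\lambda_i)$ for $(z_i,w_i)$ and $(U,\bar V,V,\bar U)$ for $(U,V,P,Q)$. The function becomes $\kappa(N+UV^H)$. Apart from finitely many points, $\Gamma$ is a finite union of analytic arcs. Each arc gives an infinite, hence Zariski dense, subset of $\mathcal C$, and the quadruples $(U,\bar V,V,\bar U)$ are Zariski dense too. So on each product of arcs $\psi$ becomes a real analytic function of $(\lambda,U,V)$ which is not identically zero. Its zeros have measure zero. ∎

The same proof, with $\mathbb C^2$ in place of $\mathcal C$ and starting from the points $(t_i^2,t_i)$, gives the formula for almost all eigenvalues in the plane and almost all $U,V$. Thus confining the spectrum to a noncircular conic does not lower the generic rank of $C$ at all. A special placement of the eigenvalues on the conic can lower it by at most $r$.

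**Theorem 9.** *Let $N$ have distinct eigenvalues on a noncircular conic, and let $n\ge7r^2-2r$. Then $\kappa(N+UV^H)\ge\kappa_0-r$ for almost all $U,V\in\mathbb C^{n\times r}$.*

*Proof.* In the notation of (3) put $y_i=\bar\lambda_i-\ell(\lambda_i)$, so that $y_i^2=h(\lambda_i)$. The conic is smooth, so $2a_{0,2}y_i=p_w(\lambda_i,\bar\lambda_i)\neq0$. If $\deg h=1$, set $t_i=y_i$. If $h=\sigma^2(z-z_0)(z-z_1)$, set $t_i=y_i/(\sigma(\lambda_i-z_1))$, which gives
$$t_i^2=\frac{\lambda_i-z_0}{\lambda_i-z_1},\qquad y_i=\sigma(\lambda_i-z_1)+\frac{\sigma(z_1-z_0)}{t_i+1}.$$
In both cases the $t_i$ are nonzero with distinct squares. With $T=\operatorname{diag}(t_i)$ we obtain
$$N=m_1(T^2),\qquad N^H=\alpha N+M,\qquad M=m_2(T),\tag{8}$$
for a constant $\alpha$ and Möbius transformations $m_1,m_2$.

Take $X=S_0^{-1}TS_0$ from Lemma 6, with $D$ such that $m_1(D^2)$ is defined. The matrix $S_0m_1(D^2)S_0^{-1}$ has distinct eigenvalues and differs from $N$ by rank at most $r$. Moreover, $S_0^{-1}MS_0=m_2(X)$ has Property 1.

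We now argue as in Theorem 8, keeping $N$ and $M$ fixed. Openness and Lemma 7 give $\kappa(N+UV^T,M+PQ^T)\ge\kappa_0$ on a dense constructible set of quadruples $(U,V,P,Q)$. Hence $\kappa(A,M+VU^H)\ge\kappa_0$ for almost all $A=N+UV^H$. The claim follows from
$$A^H=(M+VU^H)+\alpha A-\alpha UV^H.\qquad∎$$

For $r\ge2$ it is not enough to assume, as in Theorem 2, that the correction moves every eigenvalue. In (8) let $\tilde T=T+\mathbf x\mathbf y^T$, where $\mathbf x,\mathbf y$ are small and have no zero entries, and put $A=m_1(\tilde T^2)$. Then $\operatorname{rank}(A-N)\le2$. Since $\tilde T$ has no eigenvalue in common with $T$ or $-T$, the matrices $A$ and $N$ have none in common either. Nevertheless,
$$C=A^H-\alpha A-m_2(\tilde T)=(A-N)^H-\alpha(A-N)+m_2(T)-m_2(\tilde T)$$
solves (1) and has rank at most $5$.

## 5 Conclusions

We have computed the least rank of $C$ in the commutator equation for almost all rank-$r$ corrections of almost all normal matrices with eigenvalues on an irreducible curve with a simple focus, provided that $n\ge7r^2-2r$. This rank grows like $(1-\frac1{2r})n$. Among irreducible curves of degree at most two, only lines and circles therefore yield generic corrections with $C$ of bounded rank, and the band reduction for the other conics in [4] cannot be recovered from a low rank $C$. The exact generic value for smaller $n$, and for other curves without a simple focus, is not determined here.
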